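\documentclass[smallextended,envcountsect]{svjour3}

\usepackage{amsmath,amssymb}

\smartqed

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\fix}{{\rm fix\,}}
\newcommand{\cl}{{\rm cl\,}}
\newcommand{\co}{{\rm co\,}}
\newcommand{\gph}{{\rm gph\,}}
\newcommand{\supp}{{\rm supp\,}}

\begin{document}

\title{Approximate solutions of quasiequilibrium problems without local convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\maketitle

\begin{abstract}
Castellani and Giuli proved that a quasiequilibrium problem on a compact convex subset of a Banach space has approximate solutions when the constraint map is lower semicontinuous and convex-valued and the bifunction satisfies Ky Fan's assumptions.
We extend this theorem to every Hausdorff topological vector space, with no additional hypothesis on the data.
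As in their result, only feasibility is relaxed, and the equilibrium inequality holds exactly.
We also show that the inequality can be extended to a neighbourhood of the constraint set, of size independent of the data, if and only if the domain is locally convex.
\end{abstract}
\keywords{Quasiequilibrium problems \and Approximate solutions \and Lower semicontinuous set-valued maps \and Non-locally convex spaces}

\section{Introduction}\label{sect:introduction}

The Ky Fan inequality \cite{Fa72} holds on every compact convex subset of a Hausdorff topological vector space.
It needs neither a norm nor local convexity, so it applies, for instance, to $L^p$ with $0<p<1$ and to random variables under convergence in probability.

The theory is less complete for quasiequilibrium problems, where the constraint set $K(x)$ moves with the point $x$.
Cubiotti \cite{Cu97} obtained solutions in $\R^n$ for a lower semicontinuous $K$ with a closed set of fixed points.
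Castellani and Giuli \cite{CaGi16} refuted a proposed extension of this result to Banach spaces and proved instead an existence theorem for approximate solutions.
Their theorem asks very little: $K$ is only lower semicontinuous, and the bifunction is semicontinuous only in its first variable.

Under further assumptions, exact solutions have been obtained in finite dimensional spaces \cite{CaGiPa18}, separable Banach spaces \cite{CaGi15}, metrizable spaces \cite{CaGi20} and locally convex spaces \cite{CoZu18}.
This literature rests on selection theorems of Michael type and fixed point theorems of Kakutani type, which are locally convex tools.
To our knowledge, the available results for a merely lower semicontinuous $K$ all need some form of local convexity, unless lower semicontinuity is strengthened to a condition such as openness of the lower sections, as in \cite{Br68,YaPr83}.
The reason is that a convex combination of points close to $K(x)$ may be far from $K(x)$.

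In this note we prove that approximate solutions exist in every Hausdorff topological vector space (Theorem \ref{th:main}).
The result contains the theorem of \cite{CaGi16}.
It follows from a fixed point theorem which produces a single point that is approximately fixed for a lower semicontinuous map and exactly fixed for the convex hull of a map with open lower sections.
We also determine the one part of the Banach space statement that does depend on local convexity (Theorem \ref{th:char}).

When $K$ is single-valued and the bifunction is zero, our result amounts to Schauder's conjecture, whose solution is due to Cauty \cite{Ca01,Ca10}; we claim no novelty for that case.
We take from Cauty the idea of replacing continuous approximations by chain maps, but we use none of his results.
We also adapt a parity argument of Akopyan, Karasev and Volovikov \cite{AkKaVo12}.

\section{The results}\label{sect:results}

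Throughout, $\E$ is a real Hausdorff topological vector space and $C\subseteq\E$ is nonempty, convex and compact.
For $F:C\rightrightarrows C$ and $T\subseteq C$ we put $F^{-1}(T)=\{x\in C:F(x)\cap T\ne\emptyset\}$.
The map $F$ is lower semicontinuous if $F^{-1}(T)$ is open in $C$ whenever $T$ is.
It has open lower sections if $F^{-1}(y)=F^{-1}(\{y\})$ is open for every $y$, and in that case $F^{-1}(T)$ is open for every $T$.
We write $\fix F$ and $\gph F$ for the fixed point set and the graph of $F$, and $\cl$ and $\co$ for closure and convex hull.
A real function is quasiconcave if its upper level sets are convex.

Given $K:C\rightrightarrows C$ and $f:C\times C\to\R$, the quasiequilibrium problem is
\begin{equation}\label{eq:qep}
\mbox{find } x\in K(x) \mbox{ such that } f(x,y)\le 0 \mbox{ for all } y\in K(x).
\end{equation}
For a neighbourhood $V$ of the origin, let $K_V(x)=(K(x)+V)\cap C$.
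The main theorem of \cite{CaGi16} reads as follows.

\begin{theorem}\label{th:CG}
Let $\E$ be a Banach space with open unit ball $B$, and let $K$ be lower semicontinuous with nonempty convex values.
Suppose that
\begin{description}
\item[{\rm (i)}] $f(\cdot,y)$ is lower semicontinuous for each $y\in C$;
\item[{\rm (ii)}] $f(x,\cdot)$ is quasiconcave for each $x\in C$;
\item[{\rm (iii)}] $f(x,x)\le0$ on $\fix K_{\varepsilon_0B}$ for some $\varepsilon_0>0$.
\end{description}
If $0<\varepsilon<\varepsilon_0$, then some $x\in\cl\fix K_{\varepsilon B}$ satisfies $f(x,y)\le0$ for all $y\in K_{\varepsilon B}(x)$.
\end{theorem}

This conclusion gives the inequality required in (\ref{eq:qep}), and it also extends the inequality to a neighbourhood of $K(x)$.
We first show that the second feature cannot survive in general.

We say that $C$ is locally convex at $a\in C$ if $a$ has a base of convex neighbourhoods relative to $C$.
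Roberts \cite{Ro78} proved that if this holds at every point, then $C$ is affinely homeomorphic to a compact convex subset of a Hausdorff locally convex space.
Hence, by the Krein--Milman theorem, his compact convex set without extreme points \cite{Ro77} fails to be locally convex at some point.

\begin{example}\label{ex}
Suppose that $C$ is not locally convex at $a$.
Then there is a closed neighbourhood $V$ of the origin such that $\co((a+W)\cap C)\not\subseteq a+V$ for every neighbourhood $W$ of the origin.
Let $K(x)=\{a\}$ for all $x$, so that $\cl\fix K_V=(a+V)\cap C$.

Fix any $W$.
There is a simplex $\Sigma$ with affinely independent vertices $v_0,\dots,v_k\in(a+W)\cap C$ which contains a point $p\notin a+V$.
Let $\lambda_i$ be its barycentric coordinates and define
\[
U_i=C\setminus\{x\in\Sigma:\lambda_i(x)\ge\lambda_i(p)\},\qquad
f(x,y)=\begin{cases}1&\mbox{if }y\in\co\{v_i:x\in U_i\},\\0&\mbox{otherwise.}\end{cases}
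\]
The function $f(x,\cdot)$ is quasiconcave.
The function $f(\cdot,y)$ is zero if $y\notin\Sigma$, and otherwise it is the indicator of the open set $\bigcap\{U_i:\lambda_i(y)>0\}$.
So it is lower semicontinuous.
If $f(x,x)=1$, then $x\in\Sigma$ and $\lambda_i(x)<\lambda_i(p)$ whenever $\lambda_i(x)>0$, which is impossible because the coordinates add up to one.
Thus $f(x,x)=0$ on $C$.

Every $x\ne p$ lies in some $U_i$, and then $f(x,v_i)=1$ with $v_i\in K_W(x)$.
Therefore no $x\in\cl\fix K_V$ satisfies $f(x,y)\le0$ for all $y\in K_W(x)$.
\end{example}

Our aim is to show that the inequality on $K(x)$ can nevertheless always be achieved.
We need three finite dimensional lemmas; the standard homological tools in their proofs can be found in \cite{Sp66}.

All chains have coefficients modulo $2$.
We denote by $\cS(X)$ the singular chain complex of a space $X$, and by $|c|$ the support of a chain $c$, that is, the union of the images of its simplices.
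We denote by $\cC(L)$ the simplicial chain complex of a finite complex $L$, and a simplex is regarded as the complex of its faces.
Once the vertices are ordered, simplicial chains are also singular chains.
Chain maps are assumed to preserve the augmentation.

A pseudometric $d$ on a Euclidean simplex $\Delta$ will be called \emph{radial} if it is continuous and $d(u,w)\le d(u,v)$ whenever $w$ lies on the segment $[u,v]$.
For $G\subseteq\Delta$ we put $G^\eta=\{u\in\Delta:d(u,G)<\eta\}$, which is an open set.

The first lemma says that cycles of high dimension can be filled near their support.
It is a version for arbitrary cycles of the complete graph argument in \cite[Theorem 2.3 and Remark 3.1]{AkKaVo12}, which follows ideas of Gromov.

\begin{lemma}\label{le:fill}
Let $d$ be a radial pseudometric on a simplex $\Delta$, and suppose that $\Delta$ is covered by $n$ sets of $d$-diameter less than $\eta/4$.
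If $G\subseteq\Delta$ is open and $k\ge n$, then every singular $k$-cycle in $G$ is a boundary in $G^\eta$.
\end{lemma}
{\it Proof }
Choose $a_1,\dots,a_n\in\Delta$ so that every point is at distance less than $\eta/4$ from one of them.
Give $\R^k$ the maximum norm and let
\[
\lambda(u)=(d(u,a_1),\dots,d(u,a_n),0,\dots,0)\in\R^k.
\]
By the triangle inequality, $\|\lambda(u)-\lambda(v)\|<\eta/2$ implies $d(u,v)<\eta$.

Triangulate $\Delta$ so finely that $\lambda$ oscillates by less than $\eta/8$ on each simplex and that the simplices meeting the support of the given cycle lie in $G$.
The cycle is then homologous in $G$ to a simplicial cycle $z$ of a subcomplex $X\subseteq G$ of dimension at most $k$.
For the vertices $v$ of $X$, choose points $\psi(v)\in\R^k$ in general position with $\|\psi(v)-\lambda(v)\|<\eta/8$, and extend $\psi$ affinely to the simplices.
Then $\psi$ is injective on each simplex and $\|\psi-\lambda\|<\eta/4$ on $X$, so
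\begin{equation}\label{eq:fibre}
\psi(u)=\psi(v)\quad\Longrightarrow\quad d(u,v)<\eta.
\end{equation}
After subdividing $X$ and $z$, we may assume that $\psi$ is a simplicial map onto a finite complex $L$ in $\R^k$ \cite[Chapter 2]{RoSa72}.
It is still injective on each simplex.
Order the vertices of $L$ and order those of $X$ compatibly.
Two simplices $\alpha,\beta$ of $X$ over the same simplex of $L$, viewed as singular simplices, then satisfy $\psi\circ\alpha=\psi\circ\beta$.

For singular simplices $\alpha,\beta$ of equal dimension in $\Delta$, let $R(\alpha,\beta)$ be the standard prism chain of the linear homotopy from $\alpha$ to $\beta$, and put
\[
\Pi(\alpha,\beta)=R\Big(\alpha,\frac{\alpha+\beta}2\Big)+R\Big(\beta,\frac{\alpha+\beta}2\Big).
\]
Then $\Pi(\alpha,\beta)=\Pi(\beta,\alpha)$, $\Pi(\alpha,\alpha)=0$ and
\begin{equation}\label{eq:prism}
\partial\Pi(\alpha,\beta)=\alpha+\beta+\sum_i\Pi(\partial_i\alpha,\partial_i\beta),
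\end{equation}
where $\partial_i$ denotes the $i$-th face.
For a $k$-simplex $\tau$ of $L$, let $z_\tau$ be the set of simplices of $z$ over $\tau$.
Define
\[
b=\sum_\tau\ \sum_{\{\alpha,\beta\}\subseteq z_\tau,\ \alpha\ne\beta}\Pi(\alpha,\beta).
\]
The support of $b$ is contained in the union of the segments $[\alpha(t),\beta(t)]$.
By (\ref{eq:fibre}) and radiality, $|b|\subseteq G^\eta$.

It remains to check that $\partial b=z$.
A finite complex in $\R^k$ carries no nonzero simplicial $k$-cycle.
Hence the image of $z$ under $\psi$ is zero, which means that each $z_\tau$ has an even number of elements.
Each of them belongs to an odd number of pairs, so the terms $\alpha+\beta$ in (\ref{eq:prism}) add up to $z$.

The other nonzero terms have the form $\Pi(\gamma,\gamma')$, where $\gamma\ne\gamma'$ lie over the same $(k-1)$-simplex $\omega$ of $L$.
Let $c_\tau(\gamma)$ be the number of elements of $z_\tau$ having $\gamma$ as a face.
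The unordered pair $\{\gamma,\gamma'\}$ occurs $\sum_{\tau\supset\omega}c_\tau(\gamma)c_\tau(\gamma')$ times.
Since $\partial z=0$, both $\sum_{\tau\supset\omega}c_\tau(\gamma)$ and $\sum_{\tau\supset\omega}c_\tau(\gamma')$ are even.
At most two $k$-simplices of $L$ contain $\omega$.
If there is one, the product $c_\tau(\gamma)c_\tau(\gamma')$ is even; if there are two, the two products have the same parity.
So all these terms cancel.
\qed

In the next lemma it is essential that $m$ does not depend on the dimension of $\Delta$.

\begin{lemma}\label{le:trunc}
For every function $N:(0,+\infty)\to\N$ and every $\varepsilon>0$ there is $m\in\N$ with the following property.
Let $d$ be a radial pseudometric on a simplex $\Delta$ such that, for each $\eta>0$, $\Delta$ is covered by $N(\eta)$ sets of $d$-diameter less than $\eta$.
Then there is a chain map $\zeta:\cC(\Delta)\to\cS(\Delta)$ such that
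\begin{description}
\item[{\rm (a)}] $\zeta(\sigma)=0$ for every face $\sigma$ with $\dim\sigma>m$;
\item[{\rm (b)}] $|\zeta(\sigma)|\subseteq\sigma^\varepsilon$ for every face $\sigma$.
\end{description}
\end{lemma}
{\it Proof }
Put $p=N(\varepsilon/2)$, $\eta=\varepsilon/(2p+2)$, $n=N(\eta/4)$ and $m=n+p$.
Cover $\Delta$ by sets $A_1,\dots,A_p$ of diameter less than $\varepsilon/2$.
For a face $\sigma$ let $I(\sigma)=\{i:A_i\cap\sigma\ne\emptyset\}$.
This set is nonempty and increases with $\sigma$.
For $I\subseteq\{1,\dots,p\}$ and $j\ge0$ let
\[
G_{I,j}=\Big(\bigcup_{i\in I}A_i\Big)^{(j+1)\eta}.
\]
For $j\ge1$, Lemma \ref{le:fill} shows that every $(n+j-1)$-cycle in $G_{I,j-1}$ bounds in $G_{I,j}$.
By filling the elements of a basis, we obtain a \emph{linear} map $\Phi_{I,j}$ from the space of these cycles to the $(n+j)$-chains of $G_{I,j}$, with $\partial\Phi_{I,j}(z)=z$.

Set $\zeta(\sigma)=\sigma$ if $\dim\sigma\le n$, so that $|\zeta(\sigma)|\subseteq G_{I(\sigma),0}$.
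If $\dim\sigma=n+j$ with $j\ge1$, define recursively
\[
\zeta(\sigma)=\Phi_{I(\sigma),j}(\zeta(\partial\sigma)).
\]
By induction $\zeta(\partial\sigma)$ is a cycle in $G_{I(\sigma),j-1}$.
So the definition makes sense, $\partial\zeta(\sigma)=\zeta(\partial\sigma)$, and $|\zeta(\sigma)|\subseteq G_{I(\sigma),j}$.

We claim that $\zeta(\partial\sigma)=0$ whenever $\dim\sigma=n+j$ and $I(\sigma)$ has fewer than $j$ elements.
For $j=1$ there is nothing to prove.
Assume the claim for $j$, and let $\tau$ be a face of dimension $n+j+1$ such that $I=I(\tau)$ has at most $j$ elements.
For a facet $\sigma$ of $\tau$, either $I(\sigma)=I$, or $I(\sigma)$ has fewer than $j$ elements and so $\zeta(\partial\sigma)=0$.
In both cases $\zeta(\sigma)=\Phi_{I,j}(\zeta(\partial\sigma))$.
Summing over the facets gives $\zeta(\partial\tau)=\Phi_{I,j}(\zeta(\partial\partial\tau))=0$, which proves the claim.

The claim for $j>p$ yields (a).
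If $\dim\sigma\le m$, then $|\zeta(\sigma)|\subseteq G_{I(\sigma),p}\subseteq\sigma^\varepsilon$, because $(p+1)\eta=\varepsilon/2$.
This yields (b).
\qed

The third lemma extracts a fixed point from finitely many chain maps.

\begin{lemma}\label{le:trace}
Let $Q$ be a nonempty convex polytope.
For $n=1,\dots,r$, let $\Delta_n$ be a simplex with vertex set $J_n$, let $\zeta_n:\cC(\Delta_n)\to\cS(\Delta_n)$ be a chain map, and let $\{F_{n,j}:j\in J_n\}$ be a closed cover of $Q$.
Let $g:Q\times\Delta_1\times\dots\times\Delta_r\to Q$ be continuous.
Then there are $x\in Q$, faces $\sigma_n$ of $\Delta_n$ and points $u_n\in|\zeta_n(\sigma_n)|$ such that $x=g(x,u_1,\dots,u_r)$ and $x\in F_{n,j}$ for every $n$ and every vertex $j$ of $\sigma_n$.
\end{lemma}
{\it Proof }
Let $L$ be a triangulation of $Q$ with Euclidean mesh less than $\delta$.
For each vertex $v$ choose $\ell_n(v)\in J_n$ with $v\in F_{n,\ell_n(v)}$.
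This defines simplicial maps $\ell_n:L\to\Delta_n$.
Let $\Psi$ be the composite chain map
\begin{align*}
\cC(L)&\longrightarrow\cC(L)^{\otimes(r+1)}\longrightarrow\cS(Q)\otimes\cS(\Delta_1)\otimes\dots\otimes\cS(\Delta_r)\\
&\longrightarrow\cS(Q\times\Delta_1\times\dots\times\Delta_r)\longrightarrow\cS(Q).
\end{align*}
The first arrow is the iterated Alexander--Whitney diagonal.
The second is the tensor product of the inclusion and the maps $\zeta_n\circ(\ell_n)_\#$.
The third is the cross product, and the last is $g_\#$.
The diagonal of a simplex involves only its faces, and a cross product is supported in the product of the supports.
Hence, for a simplex $\tau$ of $L$, every point of $|\Psi(\tau)|$ has the form
\begin{equation}\label{eq:form}
g(x,u_1,\dots,u_r),\quad x\in\tau,\quad u_n\in|\zeta_n(\sigma_n)|,\quad \sigma_n\mbox{ a face of }\ell_n(\tau).
\end{equation}

Call a singular simplex small if every barycentric coordinate of $L$ oscillates by less than $1/(1+\dim Q)$ on its image.
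After composing $\Psi$ with an iterate of the barycentric subdivision operator, we may assume that only small simplices occur in its values.
This preserves (\ref{eq:form}).
For $y\in Q$ choose a vertex $\nu(y)$ of $L$ whose barycentric coordinate at $y$ is largest.
If $s$ is small with vertices $s_0,\dots,s_k$, then the coordinates of $\nu(s_0),\dots,\nu(s_k)$ are positive on the whole image of $s$, so these vertices span a simplex of $L$.
Let $\theta(s)$ be this simplex if the vertices are distinct, and zero otherwise.
Then $\theta$ is a chain map from the small chains to $\cC(L)$.

Since $Q$ is acyclic and $\theta\Psi$ preserves the augmentation, the Hopf trace formula shows that the trace of $\theta\Psi$ on $\cC(L)$ is $1$ modulo $2$.
So there are a simplex $\tau$ of $L$ and a singular simplex $s$ of $\Psi(\tau)$ with $\theta(s)=\tau$.
Any point in the image of $s$ lies in a simplex of $L$ having $\tau$ as a face.
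Writing this point as in (\ref{eq:form}), we find that $x$ is within $\delta$ of $g(x,u_1,\dots,u_r)$, and within $\delta$ of $F_{n,j}$ for every vertex $j$ of $\sigma_n$.

Now let $\delta\to0$.
Along a suitable sequence the faces $\sigma_n$ are constant and the points $x,u_1,\dots,u_r$ converge.
The limits have the required properties, since the sets $|\zeta_n(\sigma_n)|$ and $F_{n,j}$ are closed.
\qed

We now come to the fixed point theorem.
The map $K\cap P$ below need not be lower semicontinuous, and the inclusion $x\in\co P(x)$ must hold with no error.
For these reasons we apply Lemma \ref{le:trunc} to Minkowski combinations of convex sets, and we do so at countably many scales.
The use of countably many pieces with summable errors is in the spirit of Haver \cite{Ha73}.

\begin{theorem}\label{th:fix}
Let $K:C\rightrightarrows C$ be lower semicontinuous with convex values, and let $P:C\rightrightarrows C$ have open lower sections.
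Suppose that $K(x)\cap P(x)\ne\emptyset$ for all $x\in C$.
Then for every neighbourhood $V$ of the origin there is $x\in C$ such that
\[
x\in\co P(x)\qquad\mbox{and}\qquad x\in K(x)+V.
\]
\end{theorem}
{\it Proof }
There is a continuous subadditive function $\rho:\E\to[0,+\infty)$ such that $\rho(0)=0$, $\rho(ty)\le\rho(y)$ for $|t|\le1$, and $\{y:\rho(y)<1\}\subseteq V$; see the construction in the proof of \cite[Theorem 1.24]{Ru91}.
Let $\cH$ be the family of nonempty convex subsets of $C$, and put
\[
e(S,T)=\sup_{y\in S}\inf_{z\in T}\rho(y-z),\qquad h(S,T)=\max\{e(S,T),e(T,S)\}.
\]
The function $e$ satisfies the triangle inequality and $h$ is a pseudometric on $\cH$.
If finitely many $t_i\ge0$ add up to one, then $\sum_it_iT=T$ for $T\in\cH$, and
\begin{equation}\label{eq:sum}
e\Big(\sum_it_iS_i,\sum_it_iT_i\Big)\le\sum_{i:\,t_i>0}e(S_i,T_i).
\end{equation}
For $\eta>0$, cover $C$ by finitely many sets of $\rho$-diameter at most $\eta/2$.
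Two members of $\cH$ which meet the same sets of this cover are at $h$-distance at most $\eta/2$.
Hence $\cH$ is covered by a finite number $N(\eta)$ of sets of $h$-diameter less than $\eta$.
In particular $\cH$ has a countable dense subset $\mathcal D$.

Fix $S\in\cH$.
The function $x\mapsto e(K(x),S)$ is lower semicontinuous, being the supremum over $K(x)$ of a continuous function.
The function $x\mapsto e(S,K(x))$ is upper semicontinuous.
Indeed, $x\mapsto\inf_{z\in K(x)}\rho(y-z)$ is upper semicontinuous for each $y$, and $e(S,K(\cdot))$ is a uniform limit of finite maxima of such functions because $S$ is totally bounded.

\smallskip
\noindent{\it Step 1: a countable decomposition.}
Let $Z_1,Z_2,\dots$ list the closed sets $\{x\in C:e(K(x),S)\le s\}$, where $S\in\mathcal D$ and $s$ is a positive rational.
Put
\[
\cH_n=\{T\in\cH:Z_n\subseteq P^{-1}(T)\}.
\]
Note that $C\in\cH_n$.
We claim that for every $x\in C$ there are $n$ and $T$ with
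\begin{equation}\label{eq:claim}
x\in Z_n,\qquad T\in\cH_n,\qquad e(T,K(x))=0.
\end{equation}
Take $T=\{y\in C:e(\{y\},K(x))=0\}$, which contains $K(x)$ and is convex by (\ref{eq:sum}).
As $s\downarrow0$, the compact sets $\{x'\in C:e(K(x'),K(x))\le2s\}$ decrease to $\{x'\in C:K(x')\subseteq T\}$.
The latter set lies in the open set $P^{-1}(T)$, because $K(x')$ meets $P(x')$.
So there is a rational $s>0$ such that
\[
\{x'\in C:e(K(x'),K(x))\le2s\}\subseteq P^{-1}(T).
\]
Choose $S\in\mathcal D$ with $h(S,K(x))\le s$.
The set $Z_n$ associated with $S$ and $s$ contains $x$, and by the triangle inequality it lies in $P^{-1}(T)$.
This proves (\ref{eq:claim}).

\smallskip
\noindent{\it Step 2: a finite cover.}
Let $\varepsilon_n=2^{-n-1}$, let $m_n$ be given by Lemma \ref{le:trunc} for $N$ and $\varepsilon_n$, and put $\delta_n=\varepsilon_n/(m_n+1)$.
Choose a finite family $\{T_{n,j}:j\in J_n\}\subseteq\cH_n$ such that every member of $\cH_n$ is at $h$-distance less than $\delta_n$ from some $T_{n,j}$.
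The sets
\[
U_{n,j}=\{x\in C:e(T_{n,j},K(x))<\delta_n\}\cap\bigcap_{i\in J_n}P^{-1}(T_{n,i})
\]
are open, and they cover $C$ by (\ref{eq:claim}).
By compactness, those with $n\le r$ already cover $C$ for some $r$.
Take a continuous partition of unity $\{\varphi_{n,j}:n\le r,\ j\in J_n\}$ with closed supports $\supp\varphi_{n,j}\subseteq U_{n,j}$, and let $\varphi_n=\sum_j\varphi_{n,j}$.

Let $n\le r$ and $i\in J_n$.
The compact set $\supp\varphi_n$ lies in $P^{-1}(T_{n,i})$.
So it is covered by the sets $P^{-1}(y)$ with $y$ in a nonempty finite set $Y_{n,i}\subseteq T_{n,i}$.
Add $C\setminus\supp\varphi_n$ to this cover and associate with it any point of $Y_{n,i}$.
A subordinate partition of unity then gives a continuous map $g_{n,i}:C\to\co Y_{n,i}\subseteq T_{n,i}$ such that
\begin{equation}\label{eq:sel}
g_{n,i}(x)\in\co P(x),\qquad\forall x\in\supp\varphi_n.
\end{equation}
Let $Q\subseteq C$ be the convex hull of all the sets $Y_{n,i}$.
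It is a polytope, and its topology is Euclidean because $\E$ is Hausdorff.

\smallskip
\noindent{\it Step 3: the fixed point.}
Let $\Delta_n$ be the standard simplex of $\R^{J_n}$.
For $u,v\in\Delta_n$ put
\[
T_n(u)=\sum_{i\in J_n}u(i)\,T_{n,i}\in\cH,\qquad d_n(u,v)=h(T_n(u),T_n(v)).
\]
The pseudometric $d_n$ is continuous, because $C$ is bounded and
\[
d_n(u,v)\le\sum_{i\in J_n}\sup_{y\in C}\rho\big((u(i)-v(i))y\big).
\]
Since the sets $T_{n,i}$ are convex, $T_n((1-t)u+tv)=(1-t)T_n(u)+tT_n(v)$ for $t\in[0,1]$.
So $d_n$ is radial by (\ref{eq:sum}).
Taking preimages under $T_n$, we can cover $\Delta_n$ by $N(\eta)$ sets of $d_n$-diameter less than $\eta$.
Let $\zeta_n$ be the chain map given by Lemma \ref{le:trunc} for $d_n$ and $\varepsilon_n$.

Apply Lemma \ref{le:trace} with $F_{n,j}=Q\cap(\supp\varphi_{n,j}\cup\varphi_n^{-1}(0))$ and
\[
g(x,u_1,\dots,u_r)=\sum_{n=1}^r\varphi_n(x)\sum_{i\in J_n}u_n(i)\,g_{n,i}(x).
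\]
We obtain $x\in Q$, faces $\sigma_n$ and points $u_n\in|\zeta_n(\sigma_n)|$ such that
\[
x=\sum_{n=1}^r\varphi_n(x)y_n,\qquad\mbox{where}\quad y_n=\sum_{i\in J_n}u_n(i)\,g_{n,i}(x)\in T_n(u_n).
\]
By (\ref{eq:sel}), $x\in\co P(x)$.

Consider an index $n$ with $\varphi_n(x)>0$.
For every vertex $j$ of $\sigma_n$ we have $x\in F_{n,j}$, and hence $x\in U_{n,j}$.
Since $\zeta_n(\sigma_n)\ne0$, the face $\sigma_n$ has at most $m_n+1$ vertices.
Moreover, there is $v\in\sigma_n$ with $d_n(u_n,v)<\varepsilon_n$.
As $K(x)$ is convex, (\ref{eq:sum}) gives
\[
e(\{y_n\},K(x))\le d_n(u_n,v)+e(T_n(v),K(x))<\varepsilon_n+(m_n+1)\delta_n=2^{-n}.
\]
Using (\ref{eq:sum}) once more, we get $e(\{x\},K(x))\le\sum_{n=1}^r2^{-n}<1$.
Therefore $x\in K(x)+V$.
\qed

\begin{remark}
For $K\equiv C$, Theorem \ref{th:fix} is Browder's fixed point theorem \cite{Br68}.
For $P\equiv C$ it is an almost fixed point theorem, which for convex $V$ in locally convex spaces goes back to Fan \cite{Fa69}; see \cite{Id88} for related results in general spaces.
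The next proof needs both conclusions at the same point.
\end{remark}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $C$ be a nonempty compact convex subset of a Hausdorff topological vector space, let $K:C\rightrightarrows C$ be lower semicontinuous with nonempty convex values, and let $V$ be a neighbourhood of the origin.
Suppose that
\begin{description}
\item[{\rm (i)}] $\{x\in C:f(x,y)\le0\}$ is closed for each $y\in C$;
\item[{\rm (ii)}] $f(x,\cdot)$ is quasiconcave for each $x\in\fix K_V$;
\item[{\rm (iii)}] $f(x,x)\le0$ for each $x\in\fix K_V$.
\end{description}
Then
\begin{description}
\item[{\rm (a)}] there is $x_V\in\cl\fix K_V$ such that
\[
f(x_V,y)\le0,\qquad\forall y\in K(x_V);
\]
\item[{\rm (b)}] if $V$ is open and convex, $x_V$ can be chosen so that the inequality holds for all $y\in K_V(x_V)$.
\end{description}
\end{theorem}
{\it Proof }
Let $A=\cl\fix K_V$ and define
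\[
P(x)=\begin{cases}\{y\in C:f(x,y)>0\}&\mbox{if }x\in A,\\ C&\mbox{if }x\notin A.\end{cases}
\]
The lower section $P^{-1}(y)=(C\setminus A)\cup\{x\in C:f(x,y)>0\}$ is open by (i).
By (ii) and (iii),
\begin{equation}\label{eq:irr}
x\notin\co P(x),\qquad\forall x\in\fix K_V.
\end{equation}

(a) By (\ref{eq:irr}), the conclusion of Theorem \ref{th:fix} fails for $K$ and $P$.
Hence $K(x_V)\cap P(x_V)=\emptyset$ for some $x_V\in C$.
Since $K(x_V)$ is nonempty, $x_V$ belongs to $A$, and the inequality follows.

(b) In this case $K_V$ has convex values, and its lower sections $K_V^{-1}(y)=K^{-1}((y-V)\cap C)$ are open.
If $K_V\cap P$ had nonempty values, Theorem \ref{th:fix} applied to $K_V$ and $K_V\cap P$ would give a point $x\in\co(K_V(x)\cap P(x))$.
This contradicts (\ref{eq:irr}).
So $K_V(x_V)\cap P(x_V)=\emptyset$ for some $x_V$, and we conclude as in (a).
\qed

Theorem \ref{th:CG} is the case of assertion (b) in which $\E$ is a Banach space and $V=\varepsilon B$.
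Assertion (b) could also be deduced from Browder's theorem alone.
The new content is assertion (a), which applies to arbitrarily small $V$ even when the only convex neighbourhood of the origin is $\E$, as in $L^p[0,1]$ with $0\le p<1$.
Under a joint closedness assumption we can let $V$ shrink to the origin.

\begin{corollary}
In the setting of Theorem \ref{th:main}, suppose that $\{(x,y)\in C\times C:f(x,y)\le0\}$ is closed.
Then there is $x\in C$ with $(x,x)\in\cl\gph K$ and $f(x,y)\le0$ for all $y\in K(x)$.
In particular, (\ref{eq:qep}) has a solution if $\gph K$ is closed.
\end{corollary}
{\it Proof }
The set $M=\{x\in C:f(x,y)\le0\mbox{ for all }y\in K(x)\}$ is closed, because $K$ is lower semicontinuous.
Theorem \ref{th:main} applies to every neighbourhood $W\subseteq V$ of the origin.
So the compact sets $M\cap\cl\fix K_W$ are nonempty and have the finite intersection property.
Let $x$ be a common point.
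For each $W$ there is $(x',y')\in\gph K$ with $x'\in x+W$ and $y'\in x'-W$.
Hence $(x,x)\in\cl\gph K$.
\qed

We conclude by showing that Example \ref{ex} describes the only obstruction to enlarging $K(x_V)$ to a neighbourhood in assertion (a).

\begin{theorem}\label{th:char}
The following statements are equivalent:
\begin{description}
\item[{\rm (a)}] $C$ is locally convex at each of its points;
\item[{\rm (b)}] for every neighbourhood $V$ of the origin there is a neighbourhood $W$ of the origin such that, whenever $K$ and $f$ satisfy the assumptions of Theorem \ref{th:main} for $V$, some $x\in\cl\fix K_V$ satisfies $f(x,y)\le0$ for all $y\in K_W(x)$.
\end{description}
\end{theorem}
{\it Proof }
Example \ref{ex} shows that (b) implies (a).
Assume (a).
By the theorem of Roberts \cite{Ro78} recalled above, there is an affine homeomorphism $\iota$ of $C$ onto a compact convex subset of a Hausdorff locally convex space $\E'$.
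By compactness, $\iota$ and its inverse are uniformly continuous.
So, given $V$, there are an open convex neighbourhood $V'$ of the origin of $\E'$ and a neighbourhood $W$ of the origin of $\E$ such that, for $y,z\in C$,
\[
y-z\in W\quad\Longrightarrow\quad\iota(y)-\iota(z)\in V'\quad\Longrightarrow\quad y-z\in V.
\]
Identifying $C$ with $\iota(C)$, we have $K_W(x)\subseteq K_{V'}(x)\subseteq K_V(x)$ for every $K$ and $x$.
Assertion (b) of Theorem \ref{th:main}, applied in $\E'$ with $V'$, gives the required point.
\qed

\end{document}
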